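# Learning to Disclose with Linear Policies, Smooth Convex Costs and Bandit Feedback: The Regret Exponent Is $1-1/d$ for $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Gaussian persuasion, a sender repeatedly discloses part of a $d$-dimensional state to adversarially chosen quadratic receivers. Velicheti, Bastopcu, Etesami and Başar give an $\mathcal O(T^{3/4})$ regret bound for quadratic sender costs under bandit feedback. They also treat convex sender costs under full feedback, using noiseless linear policies. We determine what happens when these two settings are combined. Suppose that the cost is smooth and convex, receiver types are bounded, policies are noiseless and linear, and the sender observes only the expected cost of the policy it plays. For every fixed $d\ge3$, we show that the worst-case regret against the best linear policy is of order $T^{1-1/d}$, up to a factor $(\log T)^{1/d}$. The $T^{3/4}$ guarantee extends to this setting exactly when $d\le4$. The hard cost depends on $T$, but it is known to the sender, strongly convex, and arbitrarily close to a quadratic in the $C^2$ norm.

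## I. Introduction

A platform that describes an advertisement slot to a bidder must decide which features of the slot to report. Bidders do not usually announce their preferences afterwards, so the platform may learn only how well its reporting rule performed. Its objective is also unlikely to be exactly quadratic. We show that these two difficulties are far more costly together than either is alone.

Such problems are modeled by Bayesian persuasion [1], in which a sender commits to a signaling policy before seeing the state. The online version with finitely many states and receiver types was introduced in [2], and it admits $\tilde{\mathcal O}(\sqrt T)$ regret even under partial feedback [3]. Our starting point is the Gaussian model of Velicheti et al. [4]. For quadratic sender costs, they obtain $\mathcal O(T^{3/4})$ regret under bandit feedback. For convex costs, they represent a linear policy by a projection matrix $W$, observe that the cost is convex in $W$, and state an $\mathcal O(\sqrt T)$ bound under full feedback. They do not treat convex costs under bandit feedback.

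Nearby results suggest that this last case should also have an exponent independent of $d$. Bandit convex optimization on a convex body has $\tilde{\mathcal O}(\sqrt T)$ regret [5], [6]. So does bandit linear optimization over rank-one projections [7], [8]. The rate $T^{3/4}$ persists for certain losses that become convex after reparametrization [9]. However, the projections form a nonconvex set of dimension $\lfloor d^2/4\rfloor$, and treating them as a generic smooth continuum of arms gives only $T^{1-2/(\lfloor d^2/4\rfloor+4)}$. We know of no earlier lower bound for this problem with exponent above $1/2$.

We prove that the exponent is $1-1/d$. For the lower bound, we hide a two-dimensional plane in the distribution of the receivers and show that no policy, of any rank, can search for it quickly. For the upper bound, we show that the sender's costs have effective dimension $2d-4$, which is the dimension of the set of planes. This improves the generic exponent for every $d\ge6$.

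Hiding a small bump among many locations is the classical route to continuum-armed lower bounds [10]. Here the adversary cannot choose the loss function or add observation noise, so both the bump and the noise must come from receivers' best responses. Our upper bound borrows from Maran et al. [11] the idea of removing misspecification by perturbing actions with a polynomial kernel. They use a signed kernel on the torus with a generative model. We use a positive Jackson kernel on the orthogonal group, and the new step is the dimension count.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The set of rank-$k$ orthogonal projections of $\mathbb R^d$ is $\mathcal G_k$, and $\mathscr M=\bigcup_{k=0}^d\mathcal G_k$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and TV is total variation distance. Constants in $\lesssim$ and $\mathcal O(\cdot)$ may depend on $d$ and on the parameters $\alpha,\kappa,\Gamma$ below.

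## II. System Model and Problem Formulation

The state is $\omega\sim\mathcal N(0,I_d)$. Any nonsingular covariance reduces to this case by a change of variables. A receiver with cost $|Q\omega+Ru|^2$, where $R^\top R$ is invertible, takes the action $u=\Lambda\hat\omega\in\mathbb R^d$. Here $\hat\omega$ is its posterior mean and $\Lambda=-(R^\top R)^{-1}R^\top Q$. Every $d\times d$ matrix arises in this way. We call $\Lambda$ the receiver's type and assume $\|\Lambda\|\le\kappa$.

As in [4, Section IV], the sender uses linear signals $L\omega$. Then $\hat\omega=W\omega$, where $W\in\mathscr M$ projects onto the row space of $L$. The sender's expected cost is
$$J(W,\Lambda)=\mathbb E\,v(\omega,\Lambda W\omega).$$
Let $\mathcal V_\Gamma$ be the class of convex $C^2$ functions $v$ on $\mathbb R^{2d}$ for which $|v(0)|$, $|\nabla v(0)|$ and $\sup\|\nabla^2v\|$ are at most $\Gamma$.

The types $\Lambda_1,\dots,\Lambda_T$ are fixed in advance. In round $t$:

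- The sender chooses $W_t\in\mathscr M$, possibly at random, and announces it.
- The receiver best responds.
- The sender observes the exact value $J(W_t,\Lambda_t)$ and nothing else about the receiver.

This is the feedback used in [4, Algorithm 2]. The regret of an algorithm $\mathcal A$ is
$$R_T(\mathcal A,v)=\sup_{\Lambda_1,\dots,\Lambda_T}\Big\{\mathbb E\sum_{t=1}^TJ(W_t,\Lambda_t)-\min_{W\in\mathscr M}\sum_{t=1}^TJ(W,\Lambda_t)\Big\}.$$
The minimax regret is $R_T^*=\sup_{v\in\mathcal V_\Gamma}\inf_{\mathcal A}R_T(\mathcal A,v)$, so the algorithm may depend on $v$.

## III. A Lower Bound for Nearly Quadratic Costs

Let $v_0(\omega,u)=|\omega|^2+|u-\omega|^2$. For this cost, $J$ is affine in $W\in\mathscr M$, and linear bandit algorithms [12] have regret $\tilde{\mathcal O}(\sqrt T)$. A small perturbation changes the rate.

**Theorem 1.** *Let $d\ge3$, $\kappa\ge4$ and $0<\alpha\le1/2$. There is $c=c(d,\alpha)>0$ such that, for every $T$, some strongly convex $C^\infty$ cost $v\in\mathcal V_6$ has the following properties. The value, gradient and Hessian of $v-v_0$ have norm at most $\alpha$ everywhere, and every algorithm satisfies*
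$$R_T(\mathcal A,v)\ge c\,T^{1-1/d}.$$

### A. The Instance

Let $N$ be a large parameter. Fix a smooth function $\chi(\omega,u)\in[0,1]$ that depends only on $|\omega|$ and $|u|$ and is positive exactly when $3<|\omega|<4$ and $1<|u|<2$. Define
$$v=v_0-\varepsilon\,\chi(\omega,u)\cos(N\langle\omega,u\rangle),\qquad\varepsilon=c_1N^{-2}.$$
For small $c_1=c_1(d,\alpha)\le1$, the perturbation obeys the bounds in Theorem 1. The Hessian of $v_0$ has eigenvalues $3\pm\sqrt5$, so $v$ is strongly convex and belongs to $\mathcal V_6$.

The adversary draws a uniformly random oriented plane $F\subset\mathbb R^d$ once. Let $\Pi$ project onto $F$, and write $x'=(I-\Pi)x$. Let $K$ be the quarter turn of $F$, extended by zero on $F^\perp$. Let $\rho_0=\rho_0(d)\le1$ be a small constant, fixed in Appendix A. For $\tau\in[1,5]$ and a rotation $U$ of $F^\perp$ with $\|U-I\|\le\rho_0$, define the type $\Lambda=\Lambda(\tau,U)$ by
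$$\Lambda x=rKx+x'+sUx',\qquad r=\sqrt\tau,\quad s=\sqrt{1+\tau}.$$
Since $K$ is skew-symmetric and $\langle x',Ux'\rangle\ge0$, we have
$$(\Lambda-I)^\top(\Lambda-I)=(1+\tau)I,\qquad|x|\le|\Lambda x|\le4|x|,\qquad\langle x,\Lambda x\rangle\ge|x'|^2.\tag{1}$$

Let $W\in\mathcal G_k$. The vectors $x=W\omega$ and $e=\omega-x$ are independent, and $u-\omega=(\Lambda-I)x-e$. By (1),
$$J(W,\Lambda(\tau,U))=2d+k\tau-\varepsilon B(\tau,U),\tag{2}$$
where
$$B(\tau,U)=\mathbb E_\omega\big[\chi(\omega,\Lambda x)\cos(N\phi)\big],\qquad\phi=\langle\omega,\Lambda x\rangle.$$
The quadratic part of (2) does not depend on $F$, and $\tau$ will act as observation noise. For the type $I$, we similarly have $J(W,I)=2d-k-\varepsilon B_0(W)$, with $B_0(W)=\mathbb E[\chi(\omega,x)\cos(N|x|^2)]$.

Given $F$, the receivers are independent and identically distributed. With probability $3/4$ the type is $I$. With probability $1/4$ it is $\Lambda(\tau,U)$, where $\tau$ and $U$ are independent and:

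- $\tau$ has density $p(\tau)\propto((\tau-2)(4-\tau))^{d+1}$ on $[2,4]$;
- $U$ has a fixed smooth density with respect to Haar measure on $SO(F^\perp)$, which depends only on $\|U-I\|_F$ and is supported in $\|U-I\|\le\rho_0$. For $d=3$, this means $U=I$.

Since $\mathbb E\tau=3$, the terms involving $k$ cancel on average. With $\bar B(\tau)=\mathbb E_UB(\tau,U)$, the mean cost of $W$ is
$$2d-\varepsilon g_F(W),\qquad g_F(W)=\tfrac14\mathbb E_\tau\bar B(\tau)+\tfrac34B_0(W)\in[-1,1].\tag{3}$$

We use the principle of nonstationary phase [13, Theorem 7.7.1]. Let $A$ be smooth and supported in a fixed compact set. Let $f$ be real, with bounded derivatives of each order and with $|\nabla f|$ bounded below on the support of $A$. Then, for all $n$ and all $\lambda\ge0$,
$$\Big|\int Ae^{i\lambda f}\Big|\le C_n\|A\|_{C^n}(1+\lambda)^{-n}.\tag{4}$$
The same holds on a manifold, by a partition of unity.

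In particular, $|B_0|\lesssim1/N$. For $W=\Pi$, the phase $\phi=r\langle\omega,K\omega\rangle$ vanishes identically. Hence there is $c_2>0$ such that, for large $N$,
$$g_F(\Pi)=\tfrac14\mathbb E\chi(\omega,rK\omega)+\mathcal O(1/N)\ge c_2.\tag{5}$$
Thus disclosing the hidden plane saves an amount of order $\varepsilon$ per round.

### B. What One Policy Detects

Fix $W\in\mathcal G_k$ with range $E$, and put $\delta=\|(I-W)\Pi\|$. Then
$$\Pr_F(\delta\le t)\lesssim t^{2(d-k)}.\tag{6}$$
To see this, let $F$ be the column span of a standard Gaussian $d\times2$ matrix $G$. The events $\delta\le t$ and $\|G\|\le1$ are independent. Together they imply $\|(I-W)G\|\le t$, which has probability $\mathcal O(t^{2(d-k)})$.

The integrand of $B$ is supported in $\Omega=\{\omega:3\le|\omega|\le4,\ 1\le|\Lambda x|\le2\}$. By (1), we have $1/4\le|x|\le2$ and $|e|\ge2$ on $\Omega$. Thus $B=0$ for $k\in\{0,d\}$, and we assume $1\le k\le d-1$ in this subsection. Set $h=N^{-1+1/(2d)}$ and
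$$\Omega_h=\{\omega\in\Omega:\ |(I-W)\Lambda x|\le h|x|,\ \ |\phi|\le h|\omega|^2\}.$$
Call a quantity *negligible* if it is $\mathcal O(N^{-n})$ for every $n$, uniformly in $W,F,\tau,U$.

**Lemma 1.** *Let $A$ be smooth and supported in $\Omega$, with every $C^n$ norm of order at most $N^2$. Then $\int_{\Omega\setminus\Omega_h}Ae^{iN\phi}\,d\omega$ is negligible. Moreover, at every point of $\Omega_h$,*
$$|x'|\lesssim\sqrt h\qquad\text{and}\qquad\delta\lesssim h+|x'|.$$

*Proof.* Fix $x$ with $|x|\ge1/4$ and $|(I-W)\Lambda x|>h|x|$. The phase $\phi$ is affine in $e$, with slope at least $h/4$. By (4), the integral over $e$ is $\mathcal O(N^2(Nh)^{-n})$, which is negligible.

The region $|(I-W)\Lambda x|\le h|x|$ is a cone. On a ray $\omega=t\theta$ of this cone, with $|\theta|=1$, the phase equals $t^2\phi(\theta)$ and the amplitude is supported in $3\le t\le4$. If $|\phi(\theta)|>h$, the radial integral is negligible by (4). What remains is $\Omega_h$.

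On $\Omega_h$, (1) gives $|x'|^2\le\langle x,\Lambda x\rangle=\phi-\langle e,\Lambda x\rangle\lesssim h$. Hence $\Pi x$ and $Kx$ are orthogonal vectors in $F$ of length at least $1/8$. They satisfy
$$(I-W)\Pi x=-(I-W)x',\qquad r(I-W)Kx=(I-W)(\Lambda x-x'-sUx').$$
Both right-hand sides are $\mathcal O(h+|x'|)$, which bounds $\delta$. ∎

The next two lemmas control the first and second moments of $B$ over $U$. They are proved in Appendices A and B.

**Lemma 2.** *Uniformly in $W$ and $y\in[2,4]$,*
$$\mathbb E_F\big[\bar B(y)^2+(\partial_\tau\bar B(y))^2\big]\lesssim N^{4-2d}.$$

**Lemma 3.** *Let $m(y,U)=\max_{j=0,1,2}\sup_{|\tau-y|\le\varepsilon}(N\sqrt h)^{-j}|\partial_\tau^jB(\tau,U)|$. Uniformly in $W$ and $y\in[2,4]$,*
$$\mathbb E_F\big[(\mathbb E_U\,m(y,U)^2)^2\big]\lesssim h^{2d-5}.$$

### C. From Information to Regret

Let $P_{F,W}$ be the law of one observation when $W$ is played. Let $P_{0,W}$ be the law obtained by replacing $B$ with zero in (2), leaving the observation for the type $I$ unchanged. This reference law does not depend on $F$.

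**Lemma 4.** *Uniformly in $W\in\mathscr M$, we have $\mathbb E_FH^2(P_{F,W},P_{0,W})\lesssim N^{-2d}$.*

*Proof.* The laws coincide for $k\in\{0,d\}$. Otherwise let $\beta=\varepsilon B/k$, and use dots for derivatives in $\tau$. Let $q_U$ be the density of $\tau-\beta(\tau,U)$ given $U$, and put $q=\mathbb E_Uq_U$. By (2) and the convexity of $H^2$, it suffices to bound $\mathbb E_FH^2(q,p)$.

We have $|\beta|\le\varepsilon$ and $|\dot\beta|\lesssim\varepsilon N$, so $|\dot\beta|\le1/2$ for large $N$. Both $p$ and $q$ put mass $\mathcal O(\varepsilon^{d+2})$ outside $[2+2\varepsilon,4-2\varepsilon]$. For $y$ in this interval,
$$q_U(y)=\frac{p(\tau)}{1-\dot\beta(\tau)},\qquad\text{where }\tau-\beta(\tau)=y.$$

Let $M_j$ be the supremum of $|\partial_\tau^j\beta|$ within distance $\varepsilon$ of $y$, so that $M_j\le\varepsilon(N\sqrt h)^jm$. Then
$$\tau-y=\beta(y)+\mathcal O(M_0M_1),\qquad\frac1{1-\dot\beta(\tau)}=1+\dot\beta(y)+\mathcal O(M_0M_2+M_1^2).$$
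Let $\ell$ be the distance from $y$ to $\{2,4\}$. The functions $p,\dot p,\ddot p$ are $\mathcal O(\ell^{d-1})$ within distance $\varepsilon$ of $y$. Taylor's formula therefore gives
$$q_U(y)=p(y)+\dot p(y)\beta(y)+p(y)\dot\beta(y)+\mathcal O\big(\ell^{d-1}\varepsilon^2N^2h\,m^2\big).$$

Now average over $U$. Since $d\ge3$, we have $\ell^{2d-2}\lesssim p(y)$, and so
$$(\sqrt q-\sqrt p)^2\le\frac{(q-p)^2}{p}\lesssim\varepsilon^2\big(\bar B^2+(\partial_\tau\bar B)^2\big)+\varepsilon^4N^4h^2(\mathbb E_Um^2)^2.$$
By Lemmas 2 and 3, the mean over $F$ is $\mathcal O(N^{-2d}+N^{-4}h^{2d-3})$. Since $h^{2d-3}\le N^{4-2d}$, integrating over $y$ finishes the proof. ∎

*Proof of Theorem 1.* Take $N=(C_0T)^{1/(2d)}$ for a large constant $C_0$. We bound the regret averaged over $F$ and the receivers, so we may assume that the algorithm is deterministic. Let $P_F$ and $P_0$ be the laws of the whole transcript when observations follow $P_{F,W_t}$ and $P_{0,W_t}$, respectively. Put
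$$S_F=\sum_{t=1}^TH^2(P_{F,W_t},P_{0,W_t}).$$
Since $P_0$ does not depend on $F$, Lemma 4 gives $\mathbb E_F\mathbb E_{P_0}S_F\lesssim1/C_0$.

We pass to the transcript by a standard stopping argument. Fix $\gamma\in(0,1)$. Let $Q_F$ draw observations from $P_{F,W_t}$ as long as the partial sum of $S_F$, including round $t$, is at most $\gamma$, and from $P_{0,W_t}$ afterwards.

From a history with unused budget $b$, the continuations of $Q_F$ and $P_0$ have affinity $1-H^2\ge1-b$. This follows by backward induction. A round that uses $a\le b$ gives affinity at least $(1-a)(1-b+a)\ge1-b$, and a round that would exceed the budget makes the continuations identical. Hence $\mathrm{TV}(Q_F,P_0)\le\sqrt{2\gamma}$.

The measures $Q_F$ and $P_F$ agree on $\{S_F\le\gamma\}$. Thus $\mathrm{TV}(Q_F,P_F)\le Q_F(S_F>\gamma)\le\sqrt{2\gamma}+P_0(S_F>\gamma)$. Markov's inequality now gives
$$\mathbb E_F\mathrm{TV}(P_F,P_0)\le2\sqrt{2\gamma}+\mathcal O\big(1/(C_0\gamma)\big)\le c_2/8,$$
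once $\gamma$ is chosen small and then $C_0$ large.

By Lemma 2, $\mathbb E_F|g_F(W)|\lesssim1/N$ uniformly in $W$. Since $|g_F|\le1$, for large $C_0$ we obtain
$$\mathbb E_F\mathbb E_{P_F}\frac1T\sum_{t=1}^Tg_F(W_t)\le\mathcal O(1/N)+c_2/4\le c_2/2.$$
By (3) and (5), the average regret against $\Pi$ is at least $c_2\varepsilon T/2\gtrsim T^{1-1/d}$. ∎

## IV. A Matching Algorithm for Smooth Convex Costs

**Theorem 2.** *Let $d\ge3$, $T\ge2$ and $\kappa,\Gamma>0$. Algorithm 1 below satisfies, for every $v\in\mathcal V_\Gamma$,*
$$R_T(\mathcal A,v)\le C(d,\kappa,\Gamma)\,T^{1-1/d}(\log T)^{1/d}.$$

Fix a type $\Lambda$ and write $J(W)=J(W,\Lambda)$. On $\{W:\|W\|\le1\}$, this function and its first two derivatives are bounded in terms of $d,\kappa,\Gamma$. We rescale so that $|J|\le1$.

The algorithm applies a small random rotation to each policy before playing it. For $U\in O(d)$, define $\theta\in[0,\pi/2]$ by
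$$\sin^2\theta=\frac{\|U-I\|_F^2}{4d}=\frac{d-\mathrm{Tr}\,U}{2d}.$$
For an integer $N\ge1$, let $\psi_N$ be the probability density on $O(d)$ proportional to $\big(\sin N\theta/(N\sin\theta)\big)^{2d^2}$. The ratio $\sin^2N\theta/\sin^2\theta$ is a polynomial of degree $N-1$ in $\sin^2\theta$. Hence $\psi_N$ is a polynomial of degree at most $n=d^2N$ in the entries of $U$. Put
$$J^N(W)=\mathbb E_{U\sim\psi_N}J(UWU^\top).$$

**Lemma 5.** *We have $|J^N-J|\lesssim N^{-2}$ on $\mathscr M$.*

*Proof.* Before normalization, the density is bounded below when $\sin\theta\le1/(2N)$, and it is always at most $\min\{1,(N\sin\theta)^{-2d^2}\}$. A ball of radius $t\le2\sqrt d$ in $O(d)$ has Haar measure of order $t^{d(d-1)/2}$. Summing over dyadic shells gives $\mathbb E\|U-I\|^2\lesssim N^{-2}$.

Write $U=I+A$. Orthogonality gives $A+A^\top=-A^\top A$, and therefore
$$UWU^\top+U^\top WU-2W=\mathcal O(\|A\|^2).$$
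Since $U$ and $U^\top$ have the same law, the first-order Taylor term of $J$ at $W$ has mean $\mathcal O(N^{-2})$. So does the remainder. ∎

We need two facts from harmonic analysis.

(a) [14, Section 2] The space $L^2(\mathcal G_k)$ is the orthogonal sum of invariant subspaces $\mathcal H_\mu$, one for each partition $\mu$ with at most $\min\{k,d-k\}$ parts. Here $\mathcal H_\mu$ is the irreducible representation of $O(d)$ indexed by $2\mu$. The polynomials of degree at most $n$ on $\mathcal G_k$ form the sum of those $\mathcal H_\mu$ with $|\mu|\le n$.

(b) If $\mu$ has at least three parts, this representation has no nonzero vector fixed by $SO(d-2)$. This follows by applying the interlacing branching rule [15, Section 8.1] twice.

**Lemma 6.** *All the functions $J^N$ on $\mathscr M$ lie in one linear space of dimension $\mathcal O(N^{2d-4})$, which does not depend on $v$ or $\Lambda$.*

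*Proof.* It suffices to treat each $\mathcal G_k$ with $1\le k\le d-1$. Fix $W_0\in\mathcal G_k$. For $f\in\mathcal H_\mu$, rotation invariance of the prior gives
$$\langle J,f\rangle=\mathbb E_\omega\int_{O(d)}v(U\omega,\Lambda UW_0\omega)\,\overline{f(UW_0U^\top)}\,dU.$$
For each $\omega$, some copy of $SO(d-2)$ fixes both $\omega$ and $W_0\omega$. The first factor is invariant under right multiplication of $U$ by this subgroup, so we may average the second factor over it. That factor is a matrix coefficient of the representation indexed by $2\mu$. By (b), its average vanishes when $\mu$ has three or more parts. Thus $J$ has components only for partitions with at most two parts.

Averaging against $\psi_N$ preserves each $\mathcal H_\mu$. The density $\psi_N$ is a combination of matrix coefficients of the tensor powers $(\mathbb R^d)^{\otimes j}$ with $j\le n$. These contain the representation indexed by $2\mu$ only if $2|\mu|\le n$. By Schur orthogonality, $J^N$ therefore lies in the sum of those $\mathcal H_\mu$ with at most two parts and $|\mu|\le n$.

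By (a), the dimension of this sum is at most that of the polynomials of degree at most $n$ on $\mathcal G_2$. A dense subset of $\mathcal G_2$ is parametrized by $W=Y(Y^\top Y)^{-1}Y^\top$, where $Y=\binom{I_2}{X}$ and $X\in\mathbb R^{(d-2)\times2}$. For such a polynomial $f$, the function $\det(Y^\top Y)^nf(W)$ is a polynomial of degree at most $4n$ in $X$, and it determines $f$. The dimension is thus at most $(4n+1)^{2d-4}$. ∎

The smoothed problem is exactly a linear bandit, so we can use exponential weights with linear estimates [12]. Let $\mathscr N$ be a $1/T$-net of $\mathscr M$ with $\log|\mathscr N|\lesssim\log T$. Restrict the real functions in the space of Lemma 6 to $\mathscr N$ and choose a basis. This gives features $\Phi(W)$ spanning $\mathbb R^D$, with $D\lesssim N^{2d-4}$.

For a distribution $p$ on $\mathscr N$, put $S(p)=\sum_Wp(W)\Phi(W)\Phi(W)^\top$. The Kiefer–Wolfowitz theorem [16] provides a distribution $\pi$ with $\Phi(W)^\top S(\pi)^{-1}\Phi(W)\le D$ for all $W\in\mathscr N$.

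> **Algorithm 1: Exponential Weights with Randomly Rotated Policies**
>
> **Input:** $N=\lceil(T/\log T)^{1/(2d)}\rceil$, $\gamma=\min\{1/2,\sqrt{D\log|\mathscr N|/T}\}$, $\eta=\gamma/D$.
>
> **For** $t=1,\dots,T$:
> 1. Set $q_t(W)\propto\exp(-\eta\sum_{j<t}\hat J_j(W))$ on $\mathscr N$, and $p_t=(1-\gamma)q_t+\gamma\pi$.
> 2. Draw $V_t\sim p_t$ and $U_t\sim\psi_N$ independently.
> 3. Play $W_t=U_tV_tU_t^\top$ and observe $Y_t=J(W_t,\Lambda_t)$.
> 4. Set $\hat J_t(W)=\Phi(W)^\top S(p_t)^{-1}\Phi(V_t)\,Y_t$.

*Proof of Theorem 2.* Given the past and $V_t$, the mean of $Y_t$ is $J^N(V_t,\Lambda_t)$. By Lemma 6, $\hat J_t$ is therefore an unbiased estimate of $J^N(\cdot,\Lambda_t)$ on $\mathscr N$. Since $S(p_t)\succeq\gamma S(\pi)$, we have $|\eta\hat J_t|\le1$. Since $q_t\le2p_t$, we also have $\mathbb E\sum_Wq_t(W)\hat J_t(W)^2\le2D$.

The usual exponential weights inequality now bounds the regret for the smoothed costs, against any member of $\mathscr N$, by
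$$\frac{\log|\mathscr N|}{\eta}+2\eta DT+2\gamma T.$$
This is $\mathcal O(\sqrt{DT\log T})$ when $\gamma<1/2$. When $\gamma=1/2$, the trivial bound $2T$ is itself $\mathcal O(\sqrt{DT\log T})$. Passing from $\mathscr N$ to $\mathscr M$ costs $\mathcal O(1)$. Lemma 5 then gives
$$R_T(\mathcal A,v)\lesssim N^{d-2}\sqrt{T\log T}+TN^{-2}\lesssim T^{1-1/d}(\log T)^{1/d}.\qquad∎$$

**Corollary 1.** *Let $\kappa\ge4$ and $\Gamma\ge6$. For $d\ge3$ and $T\ge2$,*
$$T^{1-1/d}\lesssim R_T^*\lesssim T^{1-1/d}(\log T)^{1/d}.$$
*For $d\in\{3,4,5\}$, the logarithm can be removed. For $d\ge1$, we have $R_T^*=\mathcal O(T^{3/4})$ if and only if $d\le4$.*

*Proof.* The display combines Theorems 1 and 2. For the other claims, let $\nu=\lfloor d^2/4\rfloor$ and take a $1/N$-net of each $\mathcal G_k$, with $\mathcal O(N^\nu)$ points in total. Each $\mathcal G_k$ is a compact manifold without boundary, so the tangential gradient of the cumulative cost vanishes at its minimizer. Restricting to the net therefore costs $\mathcal O(T/N^2)$.

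Adversarial bandits with $M$ arms admit regret $\mathcal O(\sqrt{MT})$ [17]. Optimizing $N$ gives $R_T^*\lesssim T^{1-2/(\nu+4)}$. This exponent equals $1-1/d$ for $d=3,4,5$ and is at most $3/5$ for $d\le2$. ∎

## V. Conclusion and Discussion

We have determined the regret exponent for online Gaussian persuasion with smooth convex costs, linear policies and bandit feedback, in every dimension $d\ge3$. In the worst case, the number of rounds needed to reach average regret $\epsilon$ is of order $\epsilon^{-d}$, up to a logarithm. With an exactly quadratic cost, or with full feedback, exponential weights on a net needs only $\tilde{\mathcal O}(\epsilon^{-2})$ rounds.

The results concern fixed $d$. We have not optimized the constants, Algorithm 1 does not run in time polynomial in $d$, and a factor $(\log T)^{1/d}$ remains for $d\ge6$. The hard cost is chosen separately for each horizon. We have not determined the rates for nonsmooth costs, for noisy or nonlinear signals, or for feedback consisting of the realized cost.

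## Appendix A

**Proof of Lemma 2.** We show that
$$|\bar B|+|\partial_\tau\bar B|\lesssim N^{2-k}(1+N\delta)^{-d}.\tag{7}$$
This suffices, because (6) and a dyadic sum give $\mathbb E_F(1+N\delta)^{-2d}\lesssim N^{-2(d-k)}$.

If $\delta\ge\rho_0$, Lemma 1 shows that $\Omega_h$ is empty for large $N$, so the left side of (7) is negligible. This covers $k=1$, where $\delta=1$. Assume from now on that $\delta<\rho_0$.

*Coordinates.* The space $E$ is the orthogonal sum of $E_1=WF$ and $E_2=E\cap F^\perp$, which have dimensions $2$ and $k-2$. Let $W_1$ project onto $E_1$, and put $\Delta=W_1-\Pi$. The two projections have equal rank and $W_1\Pi=W\Pi$, so $\|\Delta\|=\|(I-W_1)\Pi\|=\delta$. Also, $\Delta$ vanishes on $E_2$.

Write $\omega=a+b+z$, where $a\in F$, $z\in E_2$, and $b$ is orthogonal to both spaces. Then $x=a+\Delta(a+b)+z$. Since $\langle\omega,\Lambda a\rangle=0$,
$$\phi=\langle\Lambda^\top\omega,\ \Delta(a+b)+z\rangle.\tag{8}$$

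On $\Omega_h$ we have $|z|\le|x'|\lesssim\sqrt h$. By Lemma 1, we may therefore insert, with negligible error, a smooth cutoff in $z$ that equals one for $|z|\le\rho_0$ and zero for $|z|\ge2\rho_0$.

Fix $z$ and put $\rho=\delta+|z|\le3\rho_0$. We will integrate over $(a,b,U)$. By (8), the functions $\phi$ and $\partial_\tau\phi$, and all their derivatives in these variables, are $\mathcal O(\rho)$. On $\Omega$, we have $|a|\ge|x|-4\rho\ge1/8$ and $|b|\ge|e|-4\delta\ge1$, provided that $\rho_0$ is small.

*The gradient of $\phi$ in $(a,b,U)$ is at least a constant times $\rho$.* Put $X=(I-\Pi)\Delta\Pi$. Its range is orthogonal to both $F$ and $E_2$. The identity $W_1^2=W_1$ reads $\Pi\Delta+\Delta\Pi+\Delta^2=\Delta$. It shows that the diagonal blocks of $\Delta$ with respect to $F\oplus F^\perp$ are $\mathcal O(\delta^2)$. Hence $\Delta=X+X^\top+\mathcal O(\delta^2)$ and $\|X\|\ge\delta/2$. Substituting into (8), we find that $\phi$ differs by $\mathcal O(\rho^2)$, in the $C^1$ norm, from
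$$\phi_0=\langle b,\ (I+sU)(Xa+z)-rXKa\rangle.$$

Let $M=(1+s)\Pi-rK$, which has a bounded inverse on $F$, and let $w=Xa+z$. At $U=I$, the gradients of $\phi_0$ in $a$ and $b$ are $M^\top X^\top b$ and $XMa$. Its derivative in $U$ along a skew-symmetric direction $Z$ is $s\langle b,Zw\rangle$. If $\sigma$ denotes the norm of the full gradient, it follows that
$$|X^\top b|+|XMa|+|b\wedge w|\lesssim\sigma.$$

Now $|\langle b,w\rangle|=|\langle X^\top b,a\rangle|\lesssim\sigma$. The identity $|b|^2|w|^2=\langle b,w\rangle^2+|b\wedge w|^2$ then gives $|w|\lesssim\sigma$. Since $Xa\perp z$, we get $|Xa|+|z|\lesssim\sigma$. The bound on $XMa$ next gives $|XKa|\lesssim\sigma$. The vectors $a$ and $Ka$ form an orthogonal basis of $F$ and have length at least $1/8$, so $\|X\|\lesssim\sigma$.

Thus $\sigma\gtrsim\rho$, with a constant independent of $\rho_0$. Replacing $\phi_0$ by $\phi$, and $I$ by any admissible $U$, changes the gradient by $\mathcal O(\rho_0\rho)$. We fix $\rho_0$ small enough that the lower bound survives.

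*Integration.* Apply (4) with $f=\phi/\rho$ and $\lambda=N\rho$, or the trivial bound if $\rho=0$. The amplitudes for $\bar B$ and $\partial_\tau\bar B$ are $\mathcal O(1+N\rho)$ in every $C^n$ norm. The integral over $(a,b,U)$ is therefore
$$\mathcal O\big((1+N\rho)^{-2d}\big)=\mathcal O\big((1+N\delta)^{-d}(1+N|z|)^{-d}\big).$$
Integrating over the $(k-2)$-dimensional variable $z$ proves (7). ∎

## Appendix B

**Proof of Lemma 3.** On $\Omega_h$, we have $\phi=r\langle\omega,Kx\rangle+\mathcal O(|x'|)$, with $|\phi|\lesssim h$ and $|x'|\lesssim\sqrt h$. Hence $\langle\omega,Kx\rangle=\mathcal O(\sqrt h)$, and so $\partial_\tau\phi$ and $\partial_\tau^2\phi$ are $\mathcal O(\sqrt h)$. For $j\le2$, the integrand of $\partial_\tau^jB$ is thus $\mathcal O((N\sqrt h)^j)$ on $\Omega_h$.

Changing $\tau$ by at most $\varepsilon$ changes $\Lambda$ by $\mathcal O(h)$. By Lemma 1, it follows that $m(y,U)\lesssim\mathrm{vol}(S_U)$ up to a negligible term, where volume is taken in $E$ and, for a suitable constant $C$,
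$$S=\{x\in E:\ |x|\le2,\ |x'|\le C\sqrt h,\ \delta\le C(h+|x'|)\},$$
$$S_U=\{x\in S:\ |(I-W)\Lambda(y,U)x|\le Ch\}.$$

The set $S$ is empty unless $\delta\lesssim\sqrt h$, which we now assume. In particular $k\ge2$, and $E_2=E\cap F^\perp$ has dimension $k-2$. The component of $x$ in $E_2$ has length at most $|x'|$, so $\mathrm{vol}(S)\lesssim h^{(k-2)/2}$.

We claim that, for each $x\in S$,
$$\Pr_U(x\in S_U)\lesssim\Big(\frac h{h+|x'|}\Big)^{d-k-1}\lesssim\Big(\frac h{h+\delta}\Big)^{d-k-1}.\tag{9}$$
The second inequality follows from the definition of $S$. The first is trivial if $|x'|\le h$ or $k=d-1$. Otherwise, put $\zeta=h/|x'|$. The vector $Ux'/|x'|$ has a bounded density on the unit sphere of $F^\perp$, which has dimension $d-3$.

The restriction of $I-W$ to $F^\perp$ has kernel $E_2$. Its nonzero singular values are at least $\sqrt{1-\delta^2}$, because $|(I-\Pi)e|^2\ge(1-\delta^2)|e|^2$ for all $e\in E^\perp$. The event in (9) therefore confines $Ux'/|x'|$ to an $\mathcal O(\zeta)$-neighborhood of a fixed translate of $E_2$. The part of the sphere in this neighborhood can be covered by $\mathcal O(\zeta^{-(k-2)})$ balls of radius $\zeta$, each of probability $\mathcal O(\zeta^{d-3})$. This proves (9).

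Since $\mathrm{vol}(S_U)^2\le\mathrm{vol}(S)\,\mathrm{vol}(S_U)$, Fubini's theorem gives
$$\mathbb E_U\,\mathrm{vol}(S_U)^2\lesssim h^{k-2}\Big(\frac h{h+\delta}\Big)^{d-k-1}.$$
Square this bound and average over $F$, using (6) on the dyadic scales $t=h,2h,4h,\dots$ up to order $\sqrt h$:
$$\mathbb E_F\big[(\mathbb E_Um^2)^2\big]\lesssim\sum_tt^{2(d-k)}\,h^{2k-4}\Big(\frac ht\Big)^{2(d-k-1)}=h^{2d-6}\sum_tt^2\lesssim h^{2d-5}.\qquad∎$$
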